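\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bM}{\bar{M}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Gradient-Flow Control of LTI Systems Under Persistent Attacks:\\ Exact Worst-Case Time Ratios and Burst Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stable linear plant steered by a low-gain gradient flow towards the unique minimizer of an $\ell$-smooth cost that satisfies the Polyak-\L ojasiewicz (PL) inequality with constant $\mu$. An attacker multiplies the gradient by matrices of norm at most $\bM$ during a fraction $\kappa$ of the time, plus a burst allowance $T_0>0$ measured on the time scale of the controller. Exponential input-to-state stability was known for $\kappa<\mu/(\mu+\bM\ell)$, under an additional average dwell-time condition. For plants with at least two inputs, we prove that it holds at small gains for all such costs, however ill-conditioned, if and only if
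\[
\kappa<\frac{1}{1+\bM}\qquad\text{and}\qquad \frac{\bM\ell\,T_0}{1-\kappa}\le\arccos\frac{\kappa\bM}{1-\kappa}.
\]
For fixed $\mu<\ell$, it holds for all costs and all $T_0$ if and only if $\kappa\le\mu/(\mu+\bM\ell)$. No dwell time is required. The inner loop may be attacked at the same time, provided that it keeps its equilibria and its uniform exponential stability. When both $\mu$ and $T_0$ are fixed, we give a sufficient condition that contains both criteria. The proofs combine a Lyapunov function built from Moreau envelopes with explicit periodic attacks.
\end{abstract}

\section{Introduction}

This paper asks how much corruption a gradient-flow controller can withstand while it optimizes the steady state of a Linear Time Invariant (LTI) plant. Such controllers are used to dispatch generators and to regulate traffic. They receive their gradients through communication channels, where an adversary can block, rescale, reverse or permute them. A designer then needs to know for what fraction of the time, and for how long without interruption, this can be allowed to happen.

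We work in the setting of Galarza-Jimenez, Bianchin, Poveda and Dall'Anese~\cite{source}. An inner loop stabilizes the plant, and an outer loop with gain $\varepsilon$ follows the gradient of an $\ell$-smooth cost satisfying the Polyak-\L ojasiewicz (PL) inequality with constant $\mu$. In each interval $[s,t]$, the attacker may multiply the gradient by matrices of norm at most $\bM$ for a total time $\kappa(t-s)+T_0/\varepsilon$. Theorem~1 of~\cite{source} gives exponential input-to-state stability (E-ISS) for small $\varepsilon$ when there are finitely many attack matrices, the number of switches is at most $\varepsilon\kappa_1(t-s)+N_0$, and
\begin{equation}\label{eq:old}
2\mu>\kappa_1\ln\omega+2\kappa(\mu+\bM\ell),\qquad \omega:=\max\{1/\mu,\ell^2/\mu\}\ge1.
\end{equation}
The time ratio allowed by \eqref{eq:old} vanishes as the condition number $\ell/\mu$ grows. With $\bM=1$ and $\ell/\mu=100$, it is below one percent.

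We show that the condition number matters only when the attacks come in long bursts, and we find the exact burst length at which it starts to matter. With $\bM=1$, every ratio below one half is tolerated, for every condition number, up to an explicit positive value of $T_0$.

\medskip
\textbf{Related Works.} Gradient flows were analyzed as feedback controllers in~\cite{colombino,hauswirth}, and for switched plants with PL costs in~\cite{bianchin}. A stability test that avoids time-scale separation appears in~\cite{bianchi}. These works do not consider attacks.

Bounds on the activation time of unstable modes are classical for switched systems~\cite{zhai,muller}, and they also underlie the denial-of-service (DoS) model of~\cite{depersis}. They were encoded by timers, with Lyapunov functions weighted by an exponential of the timer, in~\cite{yang,poveda17}. This method gives sufficient conditions for feedback optimization in~\cite{source}, which is the work closest to ours, and for extremum seeking under gradient deception in~\cite{deception}; see also~\cite{poveda25}. More recently, \cite{teixeira} proved practical convergence of a scalar extremum seeking scheme for every DoS ratio below one. There, the attack freezes the error and cannot increase it. Manipulations of a static gain that preserve stability are studied in~\cite{eslami}, and gradient attacks on a fraction of the agents of a network in~\cite{yu}. We are not aware of an earlier necessary and sufficient condition for the attack model of~\cite{source}.

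Our proof takes the timer and the exponential weight from~\cite{yang,poveda17,source}. It also uses the Moreau envelope~\cite{moreau}, in both the lower and the upper form familiar from~\cite{lasry}. Letting a parameter of a Lyapunov function solve a scalar differential equation in a timer is an idea from networked control~\cite{carnevale}. The new ingredient is the function ``twice the envelope minus the cost'', whose envelope parameter changes sign as the attacker uses up its budget.

\medskip
\textbf{Contributions.} We make three contributions, all for smooth PL costs with a unique minimizer. i) We prove E-ISS for small gains under an explicit condition that is strictly weaker than \eqref{eq:old}. The attack on the gradient is only required to be measurable. The inner loop may be attacked simultaneously, a case not treated in~\cite{source}, as long as it keeps its equilibria and remains uniformly exponentially stable. ii) For plants with at least two inputs, we construct matching attacks. This gives the exact set of parameters $(\bM,\kappa,T_0)$ tolerated for all $\mu>0$, and the exact set of parameters $(\bM,\kappa)$ tolerated for all $T_0$ when $\mu<\ell$ is given. iii) We deduce that, when the burst allowance is fixed in physical time and the gain is free, the exact worst-case threshold is $\kappa<1/(1+\bM)$.

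\medskip
\textbf{Organization.} Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:problem} describes the closed loop and the attacks. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:analysis}. Section~\ref{sec:examples} evaluates them in two examples, and Section~\ref{sec:conclusions} lists what remains open.

\section{Preliminaries and Notation}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, and $\norm{\dot w}_t$ for the essential supremum of $\norm{\dot w(s)}$ over $[0,t]$. Relations involving time derivatives are understood to hold almost everywhere.

A differentiable function $F:\R^m\to\R$ is \emph{$\ell$-smooth} if $\nabla F$ is $\ell$-Lipschitz. In that case,
\begin{equation}\label{eq:taylor}
\bigl|F(u)-F(v)-\nabla F(v)^\top(u-v)\bigr|\le\tfrac{\ell}{2}\norm{u-v}^2 .
\end{equation}
Suppose that $F$ is $\ell$-smooth and has a unique minimizer $u^*$. It is \emph{$\mu$-PL}, with $\mu>0$, if $\norm{\nabla F(u)}^2\ge2\mu(F(u)-F(u^*))$ for all $u$. This implies the quadratic growth bound $F(u)-F(u^*)\ge\frac{\mu}{2}\norm{u-u^*}^2$; see \cite[Thm.~2 and App.~A]{karimi}. Together with \eqref{eq:taylor}, these inequalities give
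\begin{equation}\label{eq:PL}
\frac{\norm{\nabla F(u)}^2}{2\ell}\le F(u)-F(u^*)\le\frac{\norm{\nabla F(u)}^2}{2\mu},
\qquad
\mu\norm{u-u^*}\le\norm{\nabla F(u)}\le\ell\norm{u-u^*}.
\end{equation}
In particular, $\mu\le\ell$. A PL function need not be convex.

\section{Problem Formulation}\label{sec:problem}

We first describe the loop without attacks, then the attacker, and finally the stability property of interest.

\subsection{Nominal Plant and Controller}

With its inner loop closed, the plant is $\dot x=Ax+Bu+Ew$, $y=Cx$, where $x\in\R^n$, $u\in\R^m$, and $A$ is Hurwitz. The exogenous input $w$ is any locally Lipschitz function with values in a given nonempty set $\mc W$. Let
\[
X:=-A^{-1}B,\qquad Y:=-A^{-1}E,\qquad G:=CX,\qquad H:=CY.
\]
For constant inputs, the steady state is $Xu+Yw$. The controller $\dot u=-\varepsilon(\nabla f_u(u)+G^\top\nabla f_y(y))$, with gain $\varepsilon>0$, aims to minimize the steady-state cost
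\[
f(u,w):=f_u(u)+f_y(Gu+Hw).
\]

\begin{assumption}\label{as:cost}
The functions $f_u$ and $f_y$ are continuously differentiable, and $\nabla f_y$ is $\ell_y$-Lipschitz for some $\ell_y\ge0$. For each $w\in\mc W$, the function $f(\cdot,w)$ is $\ell$-smooth, has a unique minimizer $u^*_w$, and is $\mu$-PL.
\end{assumption}

We denote this class of costs by $\mc F(\mu,\ell)$, and set $\mc F(\ell):=\bigcup_{\mu>0}\mc F(\mu,\ell)$. The optimal state is $x^*_w:=Xu_w^*+Yw$, and the tracking error is $z:=(x-x^*_w,\,u-u^*_w)$.

Let $\ell_w:=\ell_y\norm G\norm H$. Then $\nabla_uf$ is $\ell_w$-Lipschitz in $w$, and $\nabla_wf$ is $\ell_w$-Lipschitz in $u$. By \eqref{eq:PL}, for $w,w'\in\mc W$,
\begin{equation}\label{eq:ustar}
\mu\norm{u^*_{w'}-u^*_w}\le\norm{\nabla_uf(u^*_{w'},w)-\nabla_uf(u^*_{w'},w')}\le\ell_w\norm{w'-w}.
\end{equation}
This bound replaces the differentiability of $w\mapsto u_w^*$ and the compactness of $\mc W$ assumed in~\cite{source}.

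\subsection{Attack Model}

An attack on the inner loop switches the plant among finitely many triples $(A_i,B_i,E_i)$, $i\in\Sigma$, one of which is $(A,B,E)$. Its switching signal $\sigma$ belongs to a given nonempty family $\mc S$ of measurable functions $\R_{\ge0}\to\Sigma$. An attack on the outer loop multiplies the gradient by a matrix $M(t)$. With both present, the closed loop is
\begin{equation}\label{eq:loop}
\begin{aligned}
\dot x&=A_{\sigma(t)}x+B_{\sigma(t)}u+E_{\sigma(t)}w,\qquad y=Cx,\\
\dot u&=-\varepsilon M(t)\bigl(\nabla f_u(u)+G^\top\nabla f_y(y)\bigr).
\end{aligned}
\end{equation}

\begin{assumption}\label{as:plant}
(i) $A_i(Xu+Yw)+B_iu+E_iw=0$ for all $i\in\Sigma$, $u\in\R^m$, $w\in\mc W$. (ii) There are $c\ge1$ and $\lambda>0$ such that the transition matrix of $\dot x=A_{\sigma(t)}x$ satisfies $\norm{\Phi_\sigma(t,s)}\le ce^{-\lambda(t-s)}$ for all $\sigma\in\mc S$ and $t\ge s\ge0$.
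\end{assumption}

\begin{remark}
Assumption~\ref{as:plant} is automatic when the inner loop is not attacked, as in \cite[Thm.~1]{source}. It also holds under the hypotheses of \cite[Thm.~2]{source}: part (i) is the common equilibrium assumption made there, and part (ii) is given by \cite[Prop.~3]{source}. If $\mc S$ is invariant under time shifts, part (ii) is necessary for the conclusions below. Indeed, for $f_y=0$, constant $w$ and $u(0)=u^*_w$, we have $x(t)-x_w^*=\Phi_\sigma(t,0)(x(0)-x^*_w)$.
\end{remark}

\subsection{Admissible Persistent Attacks}

Throughout the paper, $\bM>0$ and $\kappa\in(0,1)$.

\begin{definition}\label{def:attack}
For $T>0$, the class $\mc M(\bM,\kappa,T)$ consists of the measurable functions $M:\R_{\ge0}\to\R^{m\times m}$ for which there is a measurable $a:\R_{\ge0}\to\{0,1\}$ such that $M(t)=I$ when $a(t)=0$, $\norm{M(t)}\le\bM$ when $a(t)=1$, and
\begin{equation}\label{eq:budget}
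\int_s^ta(r)\,dr\le\kappa(t-s)+T\qquad\text{for all }t\ge s\ge0.
\end{equation}
\end{definition}

For these attacks, \eqref{eq:loop} is globally Lipschitz in the state, so its solutions are unique, defined on $\R_{\ge0}$, and locally Lipschitz. In \cite[Thm.~1]{source}, the attacks are generated by an automaton that runs on the time scale $\varepsilon t$. All of them lie in $\mc M(\bM,\kappa,T_0/\varepsilon)$, and we adopt this scaling. The following lemma, proved in the Appendix, supplies the timer of~\cite{yang,poveda17} for measurable attacks. The timer records the attacker's remaining budget.

\begin{lemma}\label{lem:timer}
If $a$ satisfies \eqref{eq:budget} with $T=T_0/\varepsilon$, then there is a Lipschitz function $\tau:\R_{\ge0}\to[0,T_0]$ such that, almost everywhere, $\dot\tau=-\varepsilon(1-\kappa)$ when $a=1$, and $\dot\tau\in[0,\varepsilon\kappa]$ when $a=0$.
\end{lemma}

\subsection{Control Objective}

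\begin{definition}
System \eqref{eq:loop} is \emph{E-ISS over} a class $\mc M$ of attacks if there are $C_1,C_2,C_3>0$ such that
\[
\norm{z(t)}\le C_1e^{-C_2t}\norm{z(0)}+C_3\norm{\dot w}_t
\]
for all $t\ge0$, all initial states, all $w$, all $\sigma\in\mc S$ and all $M\in\mc M$. It \emph{tolerates} $(\bM,\kappa,T_0)$ if it is E-ISS over $\mc M(\bM,\kappa,T_0/\varepsilon)$ for all sufficiently small $\varepsilon>0$.
\end{definition}

The range of gains and the constants in this definition may depend on the plant and on the cost.

\begin{problem}\label{prob}
Characterize the triples $(\bM,\kappa,T_0)$ that are tolerated for every cost in $\mc F(\ell)$, and the pairs $(\bM,\kappa)$ that are tolerated with every $T_0>0$ for every cost in $\mc F(\mu,\ell)$.
\end{problem}

\section{Main Results}\label{sec:main}

The results are expressed through the \emph{attack intensity}
\[
\nu:=\frac{\kappa\bM}{1-\kappa}.
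\]
Thus $\nu<1$ means $\kappa<1/(1+\bM)$, and $\nu\le\mu/\ell$ means $\kappa\le\mu/(\mu+\bM\ell)$. For $\nu<1$, let $\alpha:=\arccos\nu\in(0,\pi/2)$, and define
\begin{equation}\label{eq:T}
T_c:=\frac{(1-\kappa)\alpha}{\bM\ell}=\frac{\kappa\alpha}{\ell\nu},
\qquad
T^*:=\begin{cases}
\infty,&\nu\le\mu/\ell,\\[1mm]
\displaystyle\frac{\kappa}{\ell}\int_0^{\alpha}\frac{\ell-\mu\cos\psi}{\ell\nu-\mu\cos^2\psi}\,d\psi,&\nu>\mu/\ell.
\end{cases}
\end{equation}
The integrand exceeds $1/\nu$ on $[0,\alpha)$, because $\cos\psi>\nu$ there, and it tends to $1/\nu$ uniformly as $\mu\to0$. Hence
\begin{equation}\label{eq:TT}
T^*>T_c\quad\text{for every }\mu\in(0,\ell],\qquad\text{and}\qquad\lim_{\mu\to0}T^*=T_c .
\end{equation}

\subsection{Stability Under Attacks on Both Loops}

We begin with a scalar statement that does not involve the plant. It provides the two functions of the timer that enter the Lyapunov function, and a stability margin $\gamma$.

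\begin{proposition}\label{pro:schedule}
Let $0<\mu\le\ell$, $\nu<1$ and $0<T_0<T^*$. Then there exist $\gamma\in(0,1)$ and continuously differentiable functions $\varphi:[0,T_0]\to[-\alpha,\alpha]$ and $b:[0,T_0]\to\R$, with $b(0)=0$ and $b'\ge0$, such that
\begin{equation}\label{eq:schedule}
\frac{\bM+\gamma}{1-\kappa}\le\frac{\varphi'(\tau)}{2\ell}+b'(\tau)Z\le\frac{\cos\varphi(\tau)-\gamma}{\kappa}
\end{equation}
for all $\tau\in[0,T_0]$ and all $Z\in\bigl[\frac{\cos\varphi(\tau)}{2\ell},\frac1{2\mu}\bigr]$.
\end{proposition}

The proof is constructive. Put $\beta:=e^{b(T_0)}$ and $\hat M:=\max\{1,\bM\}$, and fix positive numbers $\ell_e\ge\ell_y\norm G\norm C$ and $\ell_x\ge\norm X$. Our first main result concerns the full interconnection.

\begin{theorem}\label{thm:iss}
Suppose that Assumptions~\ref{as:cost} and~\ref{as:plant} hold, that $\nu<1$, and that $0<T_0<T^*$. Let
\begin{equation}\label{eq:eps}
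\varepsilon^*:=\frac{\gamma\lambda}{12\,c\sqrt\beta\,\hat M^2\ell_e\ell_x}.
\end{equation}
Then there are $c_1,c_2,c_3>0$ such that, for all $\varepsilon\in(0,\varepsilon^*]$, $\sigma\in\mc S$, $M\in\mc M(\bM,\kappa,T_0/\varepsilon)$ and $w$, every solution of \eqref{eq:loop} satisfies
\begin{equation}\label{eq:iss}
\norm{z(t)}\le c_1e^{-c_2\varepsilon t}\norm{z(0)}+\frac{c_3}{\varepsilon}\norm{\dot w}_t,\qquad t\ge0.
\end{equation}
\end{theorem}

\begin{remark}
Condition \eqref{eq:old} implies $\nu<\mu/\ell$, and hence $T^*=\infty$. Theorem~\ref{thm:iss} therefore covers all attacks allowed by \cite[Thm.~1]{source}, and the case $M\equiv I$ covers those allowed by \cite[Thm.~2]{source}. The range $\mu/\ell\le\nu<1$ is new. The ISS gain has the same order $1/\varepsilon$ as in~\cite{source}; we do not claim that \eqref{eq:eps} always exceeds the gain bounds given there. Under an average dwell time, the number $j$ of switches grows at most affinely in $t$, so \eqref{eq:iss} also gives exponential decay in the hybrid time $t+j$.
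\end{remark}

\subsection{Destabilizing Attacks and Exact Thresholds}

We now turn to the converse. The costs in the next result have $f_y=0$, so it applies to every plant with at least two inputs and to every gain.

\begin{proposition}\label{pro:attacks}
Let $m\ge2$ and $\ell>0$. In each of the following cases, there are a cost of the stated type and a periodic, piecewise constant $M_0\in\mc M(\bM,\kappa,T_0)$ with the following property. For every $\varepsilon>0$ and constant $w$, system \eqref{eq:loop} with $M(t)=M_0(\varepsilon t)$ has a solution along which $u(t)\not\to u_w^*$.
\begin{enumerate}
\item[(a)] $\nu\ge1$ and $T_0>0$. The cost is $\frac\ell2\norm u^2$.
\item[(b)] $\nu<1$ and $T_0>T_c$. The cost belongs to $\mc F(\ell)$.
\item[(c)] $0<\mu/\ell<\nu<1$ and $T_0$ is sufficiently large. The cost is a quadratic in $\mc F(\mu,\ell)$.
\end{enumerate}
\end{proposition}

Note that $t\mapsto M_0(\varepsilon t)$ belongs to $\mc M(\bM,\kappa,T_0/\varepsilon)$. Combining the two directions gives our second main result, which answers Problem~\ref{prob}.

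\begin{theorem}\label{thm:exact}
Fix $\ell>0$ and a plant with $m\ge2$ that satisfies Assumption~\ref{as:plant}.
\begin{enumerate}
\item[(i)] Let $T_0>0$. System \eqref{eq:loop} tolerates $(\bM,\kappa,T_0)$ for every cost in $\mc F(\ell)$ if and only if
\begin{equation}\label{eq:exact}
\kappa<\frac1{1+\bM}\qquad\text{and}\qquad\frac{\bM\ell\,T_0}{1-\kappa}\le\arccos\frac{\kappa\bM}{1-\kappa}.
\end{equation}
\item[(ii)] Let $0<\mu<\ell$. System \eqref{eq:loop} tolerates $(\bM,\kappa,T_0)$ for every $T_0>0$ and every cost in $\mc F(\mu,\ell)$ if and only if $\kappa\le\mu/(\mu+\bM\ell)$. For $\mu=\ell$, the same holds with a strict inequality.
\item[(iii)] Let $T>0$ be independent of $\varepsilon$. If $\kappa<1/(1+\bM)$, then for every cost in $\mc F(\ell)$, system \eqref{eq:loop} is E-ISS over $\mc M(\bM,\kappa,T)$ for all sufficiently small $\varepsilon$. Otherwise, there is a cost in $\mc F(\ell)$ for which no gain achieves this.
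\end{enumerate}
The sufficiency statements also hold for $m=1$.
\end{theorem}

\begin{remark}
The longest uninterrupted attack lasts $T_0/(1-\kappa)$ on the time scale of the controller, so \eqref{eq:exact} is a bound on the burst length. As $T_0\to0$, it reduces to $\kappa\bM<1-\kappa$, the condition suggested by averaging for fast switching (cf.~\cite{wang}). At the other extreme, if $T_0\ge\pi/(2\bM\ell)$, no positive time ratio is tolerated for all PL costs.
\end{remark}

\begin{remark}
The converse uses attacks of the kind considered in~\cite{source}: there are at most two attack matrices, and each has an eigenvalue with negative real part. In cases (b) and (c), the constructions also allow an arbitrarily long period with a fixed number of switches per period. This decreases $\mu$ in (b) and increases $T_0$ in (c). These attacks therefore meet any prescribed average switching rate $\kappa_1>0$, with an offset $N_0$ that does not depend on $\kappa_1$.
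\end{remark}

\section{Analysis}\label{sec:analysis}

The proofs proceed in four steps.
\begin{enumerate}
\item We deform the optimality gap into a family of functions indexed by an angle $\varphi$.
\item We tie the angle to the timer, so that the resulting function decreases both during and between attacks.
\item We add the plant dynamics, which proves Theorem~\ref{thm:iss}.
\item We construct the attacks of Proposition~\ref{pro:attacks} and deduce Theorem~\ref{thm:exact}.
\end{enumerate}

\subsection{A Family of Envelope Functions}

Let Assumption~\ref{as:cost} hold. For $u\in\R^m$, $w\in\mc W$ and $|\varphi|<\pi/2$, put $\theta:=\tan(\varphi/2)$ and $h:=\theta/\ell$. Since $|h|\ell<1$, the contraction principle gives a unique $v\in\R^m$ with
\begin{equation}\label{eq:v}
v=u+h\nabla_uf(v,w).
\end{equation}
Define
\begin{gather}
g:=\nabla_uf(u,w),\qquad\hat g:=\nabla_uf(v,w),\qquad p:=2\hat g-g,\qquad S:=(1+\theta^2)\norm{\hat g}^2,\notag\\
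V(u,w,\varphi):=2f(v,w)-h\norm{\hat g}^2-f(u,w)-f(u_w^*,w).\label{eq:V}
\end{gather}
The quantity $f(v,w)-\frac h2\norm{\hat g}^2$ is the lower Moreau envelope of $f(\cdot,w)$ at $u$ when $h<0$, and the upper one when $h>0$. At $\varphi=0$, the function $V$ is the optimality gap.

\begin{lemma}\label{lem:V}
The following hold.
\begin{enumerate}
\item[(a)] $\norm p^2+\norm g^2\le2S$ and $p^\top g\ge S\cos\varphi$.
\item[(b)] $\dfrac{S\cos\varphi}{2\ell}\le V\le\dfrac S{2\mu}$.
\item[(c)] Let $u(t)$, $w(t)\in\mc W$ and $\varphi(t)\in(-\pi/2,\pi/2)$ be locally Lipschitz. Then $V$ is locally Lipschitz along them, and
\[
\dot V\le p^\top\dot u+\frac S{2\ell}\dot\varphi+\frac{\ell_w}{\mu}\sqrt{2S}\,\norm{\dot w}.
\]
\end{enumerate}
\end{lemma}

\noindent\emph{Proof:} We use the identity $(1-\theta^2)\norm{\hat g}^2=S\cos\varphi$.

(a) Let $d:=\hat g-g$. By \eqref{eq:v}, $\norm d\le\ell\norm{v-u}=|\theta|\norm{\hat g}$. Since $p=\hat g+d$ and $g=\hat g-d$,
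\[
\norm p^2+\norm g^2=2\norm{\hat g}^2+2\norm d^2\le2S,\qquad p^\top g=\norm{\hat g}^2-\norm d^2\ge(1-\theta^2)\norm{\hat g}^2 .
\]

(b) Since $\hat g^\top(u-v)=-h\norm{\hat g}^2$, we can write
\[
V=\bigl[f(v,w)-f(u^*_w,w)\bigr]-\bigl[f(u,w)-f(v,w)-\hat g^\top(u-v)\bigr].
\]
By \eqref{eq:PL}, the first bracket lies between $\norm{\hat g}^2/(2\ell)$ and $\norm{\hat g}^2/(2\mu)$. By \eqref{eq:taylor}, the second is at most $\theta^2\norm{\hat g}^2/(2\ell)$ in absolute value. The claim follows because $\mu\le\ell$.

(c) On a compact time interval, $|\theta|\le\bar\theta$ for some $\bar\theta<1$, and $\norm{\hat g}\le\norm g/(1-\bar\theta)$ is bounded. Subtracting \eqref{eq:v} at two times, indexed by $1$ and $2$, gives
\[
(1-\bar\theta)\norm{v_1-v_2}\le\norm{u_1-u_2}+|h_1-h_2|\norm{\hat g_2}+|h_1|\ell_w\norm{w_1-w_2}.
\]
Thus $v$ and $\hat g$ are locally Lipschitz in time. So is $u^*_w$, by \eqref{eq:ustar}, and hence so is $V$. Using $\dot v=\dot u+\dot h\hat g+h\dot{\hat g}$ and $\nabla_uf(u^*_w,w)=0$, we obtain
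\[
\dot V=2\hat g^\top\dot v-\dot h\norm{\hat g}^2-2h\hat g^\top\dot{\hat g}-g^\top\dot u+q^\top\dot w
=p^\top\dot u+\dot h\norm{\hat g}^2+q^\top\dot w,
\]
where $q:=2\nabla_wf(v,w)-\nabla_wf(u,w)-\nabla_wf(u_w^*,w)$. Now $\dot h=(1+\theta^2)\dot\varphi/(2\ell)$, and by \eqref{eq:PL},
\[
\norm q\le\ell_w\bigl(\norm{v-u}+\norm{v-u_w^*}\bigr)\le\frac{\ell_w}{\mu}(1+|\theta|)\norm{\hat g}\le\frac{\ell_w}\mu\sqrt{2S}.
\]
This proves (c). \done

\subsection{Analysis of the Controller Under Attacks}

\noindent\emph{Proof of Proposition~\ref{pro:schedule}:} The middle term of \eqref{eq:schedule} is nondecreasing in $Z$ when $b'\ge0$. It thus suffices to check the left inequality at $Z=\cos\varphi/(2\ell)$ and the right one at $Z=1/(2\mu)$.

\emph{Case $\nu<\mu/\ell$.} Take
\[
\varphi\equiv0,\qquad b(\tau):=2(\mu+\bM\ell)\tau,\qquad\gamma:=\frac{\mu-\kappa(\mu+\bM\ell)}{\ell}\in(0,1).
\]
At $Z=1/(2\ell)$, the middle term equals $(\mu+\bM\ell)/\ell=(\bM+\gamma)/(1-\kappa)$. At $Z=1/(2\mu)$, it equals $(1-\gamma\ell/\mu)/\kappa\le(1-\gamma)/\kappa$. This case amounts to the construction of~\cite{source}, with the optimality gap used in every mode.

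\emph{Case $\mu/\ell\le\nu<1$.} Here $\mu<\ell$. For $\gamma\ge0$ small, define
\[
\nu_\gamma:=\frac{\kappa(\bM+\gamma)}{1-\kappa},\qquad
\alpha_\gamma:=\arccos(\nu_\gamma+\gamma),\qquad
R_\gamma(\psi):=\frac{\ell\nu_\gamma-\mu(\cos\psi-\gamma)\cos\psi}{\ell-\mu\cos\psi}.
\]
For $\gamma>0$ we have $\ell\nu_\gamma>\mu$, so $R_\gamma$ is smooth, even and positive on $[-\alpha,\alpha]$. As $\gamma\downarrow0$, we have $\alpha_\gamma\uparrow\alpha$ and $R_\gamma\downarrow R_0$. By monotone convergence,
\[
\frac\kappa\ell\int_0^{\alpha_\gamma}\frac{d\psi}{R_\gamma(\psi)}\ \longrightarrow\ \frac\kappa\ell\int_0^{\alpha}\frac{d\psi}{R_0(\psi)}=T^*.
\]
The last equality also holds for $\nu=\mu/\ell$, because then $1/R_0(\psi)\ge(\ell-\mu)/(\mu\psi^2)$ and the integral diverges. Fix $\gamma\in(0,1)$ such that $\nu_\gamma+\gamma<1$ and the left-hand side exceeds $T_0$. The relation
\[
\frac{\kappa}{2\ell}\int_0^{\varphi(\tau)}\frac{d\psi}{R_\gamma(\psi)}=\tau-\frac{T_0}2
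\]
then defines a smooth function $\varphi:[0,T_0]\to[-\alpha_\gamma,\alpha_\gamma]$ with $\kappa\varphi'/(2\ell)=R_\gamma(\varphi)$. Define $b$ by $b(0)=0$ and
\[
\kappa\,b':=\frac{2\mu\ell\,(\cos\varphi-\gamma-\nu_\gamma)}{\ell-\mu\cos\varphi},
\]
which is nonnegative since $|\varphi|\le\alpha_\gamma$. Substitution gives
\[
R_\gamma(\varphi)+\kappa b'\,\frac{\cos\varphi}{2\ell}=\nu_\gamma,
\qquad
R_\gamma(\varphi)+\kappa b'\,\frac1{2\mu}=\cos\varphi-\gamma .
\]
Dividing by $\kappa$ yields the two required inequalities, both with equality. \done

\medskip
Now assume the hypotheses of Theorem~\ref{thm:iss}, and fix a solution of \eqref{eq:loop}. Let $x_e:=x-Xu-Yw$. By Assumption~\ref{as:plant}(i),
\begin{equation}\label{eq:error}
\dot x_e=A_\sigma x_e-X\dot u-Y\dot w,\qquad\dot u=-\varepsilon M(g+\delta),\qquad\norm\delta\le\ell_e\norm{x_e},
\end{equation}
where $\delta:=G^\top\bigl(\nabla f_y(Gu+Hw+Cx_e)-\nabla f_y(Gu+Hw)\bigr)$. With the timer $\tau$ of Lemma~\ref{lem:timer}, define
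\[
U:=e^{b(\tau)}\,V\bigl(u,w,\varphi(\tau)\bigr).
\]
Since $\cos\varphi\ge\nu$, Lemma~\ref{lem:V}(a) gives $\nu S\le\norm p\norm g\le\sqrt{2S}\norm g$, and so $\norm g^2/2\le S\le2\norm g^2/\nu^2$. Combining this with Lemma~\ref{lem:V}(b), with \eqref{eq:PL}, and with $1\le e^{b}\le\beta$, we get
\begin{equation}\label{eq:sandwich}
\frac{\nu\mu^2}{4\ell}\norm{u-u_w^*}^2\le U\le\frac{\beta\ell^2}{\mu\nu^2}\norm{u-u_w^*}^2 .
\end{equation}

Let $Q:=\varphi'(\tau)S/(2\ell)+b'(\tau)V$. By Lemma~\ref{lem:V}(b), we may take $Z=V/S$ in \eqref{eq:schedule} when $S>0$, while $Q=0$ when $S=0$. In either case,
\[
0\le\frac{\bM+\gamma}{1-\kappa}\,S\le Q\le\frac{\cos\varphi-\gamma}{\kappa}\,S .
\]
Lemma~\ref{lem:V}(c), \eqref{eq:error}, and the bounds $\norm M\le\hat M$ and $\norm p\le\sqrt{2S}$ give
\[
e^{-b}\dot U\le-\varepsilon p^\top Mg+Q\dot\tau+\sqrt{2S}\Bigl(\varepsilon\hat M\ell_e\norm{x_e}+\frac{\ell_w}\mu\norm{\dot w}\Bigr).
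\]
When $a=1$, we use $\norm p\norm g\le S$ and $\dot\tau=-\varepsilon(1-\kappa)$ to obtain
\[
-\varepsilon p^\top Mg+Q\dot\tau\le\varepsilon\bM S-\varepsilon(\bM+\gamma)S=-\varepsilon\gamma S.
\]
When $a=0$, we use $M=I$ and $\dot\tau\le\varepsilon\kappa$ to obtain
\[
-\varepsilon p^\top g+Q\dot\tau\le-\varepsilon S\cos\varphi+\varepsilon(\cos\varphi-\gamma)S=-\varepsilon\gamma S.
\]
Therefore, in both modes,
\begin{equation}\label{eq:Udot}
e^{-b}\dot U\le-\varepsilon\gamma S+\sqrt{2S}\Bigl(\varepsilon\hat M\ell_e\norm{x_e}+\frac{\ell_w}\mu\norm{\dot w}\Bigr).
\end{equation}

\subsection{Analysis of the Interconnection}

\noindent\emph{Proof of Theorem~\ref{thm:iss}:} Let $\eta$ solve
\[
\dot\eta=-\lambda\eta+c\ell_x\norm{\dot u}+c\norm Y\norm{\dot w},\qquad\eta(0)=c\norm{x_e(0)}.
\]
Variation of constants in \eqref{eq:error} and Assumption~\ref{as:plant}(ii) show that $\norm{x_e}\le\eta$. Put $\xi:=(2e^bS)^{1/2}$, so that $\norm g\le\xi$ and $\xi^2\ge4\mu U$ by Lemma~\ref{lem:V}. Define
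\[
k_1:=\sqrt\beta\,\hat M\ell_e,\qquad k_2:=c\hat M\ell_x,\qquad k_3:=\sqrt\beta\,\ell_w/\mu,\qquad k_4:=c\norm Y .
\]
The bound $\varepsilon\le\varepsilon^*$ reads $\varepsilon k_1k_2\le\gamma\lambda/12$. Since $\ell_e\le k_1$ and $\gamma<1$, it implies $\varepsilon k_2\ell_e\le\lambda/4$. From \eqref{eq:Udot} and $\norm{\dot u}\le\varepsilon\hat M(\xi+\ell_e\eta)$ we thus get
\[
\dot U\le-\frac{\varepsilon\gamma}2\xi^2+\xi\bigl(\varepsilon k_1\eta+k_3\norm{\dot w}\bigr),
\qquad
\dot\eta\le-\frac{3\lambda}4\eta+\varepsilon k_2\xi+k_4\norm{\dot w}.
\]
Young's inequality, applied to each cross term, yields
\[
\dot U\le-\frac{\varepsilon\gamma}4\xi^2+\frac{2\varepsilon k_1^2}\gamma\eta^2+\frac{2k_3^2}{\varepsilon\gamma}\norm{\dot w}^2,
\qquad
\eta\dot\eta\le-\frac\lambda2\eta^2+\frac{2\varepsilon^2k_2^2}\lambda\xi^2+\frac{2k_4^2}\lambda\norm{\dot w}^2 .
\]
Consider $W:=U+\frac{k_1}{3k_2}\eta^2$. In the resulting bound on $\dot W$, the coefficients of $\xi^2$ and $\eta^2$ are, respectively,
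\[
-\frac{\varepsilon\gamma}4+\frac{4\varepsilon^2k_1k_2}{3\lambda}\le-\frac{\varepsilon\gamma}{4}+\frac{\varepsilon\gamma}{9}\le-\frac{\varepsilon\gamma}8,
\qquad
\frac{2\varepsilon k_1^2}\gamma-\frac{\lambda k_1}{3k_2}\le-\frac{\lambda k_1}{6k_2}.
\]
Using $\xi^2\ge4\mu U$, we conclude that
\[
\dot W\le-2c_2\varepsilon W+\frac{k_5}\varepsilon\norm{\dot w}^2,
\qquad
c_2:=\frac14\min\Bigl\{\gamma\mu,\frac\lambda{\varepsilon^*}\Bigr\},
\qquad
k_5:=\frac{2k_3^2}\gamma+\frac{4\varepsilon^*k_1k_4^2}{3k_2\lambda}.
\]
Integration gives
\[
\sqrt{W(t)}\le e^{-c_2\varepsilon t}\sqrt{W(0)}+\frac1\varepsilon\sqrt{\frac{k_5}{2c_2}}\,\norm{\dot w}_t .
\]
Finally, $x-x_w^*=x_e+X(u-u_w^*)$. Together with \eqref{eq:sandwich}, $\eta\ge\norm{x_e}$ and $\eta(0)=c\norm{x_e(0)}$, this shows that $\norm{z(t)}^2\le KW(t)$ and $W(0)\le K\norm{z(0)}^2$, for a constant $K$ that does not depend on $\varepsilon$, $\sigma$, $M$, $w$ or the solution. This proves \eqref{eq:iss}. \done

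\subsection{Construction of the Destabilizing Attacks}

\noindent\emph{Proof of Proposition~\ref{pro:attacks}:} Take $f_y=0$. On the time scale $\varepsilon t$, the controller is $\dot u=-M_0(t)\nabla f_u(u)$, whatever the plant does. It suffices to treat $m=2$. For $m>2$, add $\frac\ell2u_i^2$ to the cost for each $i\ge3$, start these coordinates at zero, and pad the attack matrices with zeros.

An interval with $a=0$ will be called a \emph{rest}, and $\int_s^t(a-\kappa)$ will be called the \emph{charge} of $[s,t]$. The constraint on $M_0$ is that no interval has charge above $T_0$. If attacks of length $L$ alternate with rests of length $(1-\kappa)L/\kappa$, the largest charge is $(1-\kappa)L$.

\medskip
(a) Alternate $M_0=-\bM I$ for a time $T_0/(1-\kappa)$ with a rest of length $T_0/\kappa$. Each period multiplies $u$ by $\exp(\ell T_0(\nu-1)/\kappa)\ge1$.

\medskip
(b) We first build a periodic orbit for the saddle $\frac\ell2(u_1^2-u_2^2)$, and then modify the saddle away from the orbit to obtain a PL function. The attack swaps the two entries of the gradient:
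\begin{equation}\label{eq:swap}
M_0=\bM\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\end{equation}

\emph{The two flows.} In the open first quadrant, write
\[
u=\varrho\,\bigl(\cos(\tfrac\pi4+\tfrac\psi2),\ \sin(\tfrac\pi4+\tfrac\psi2)\bigr),\qquad\varrho>0,\quad|\psi|<\pi/2 .
\]
During an attack, $\dot u=\bM\ell(u_2,-u_1)$, so $\dot\psi=-2\bM\ell$ and $\varrho$ is constant. During a rest, $\dot u=\ell(-u_1,u_2)$, so $\dot\psi=2\ell\cos\psi$ and $\varrho^2\cos\psi=2u_1u_2$ is constant. Measure charges in units of $\kappa/(2\ell)$. An attack that lowers $\psi$ by $\Delta$ then has charge $\Delta/\nu$, and a rest that raises $\psi$ from $\psi'$ to $\psi''$ has charge $-\int_{\psi'}^{\psi''}\sec\psi\,d\psi$.

\emph{The orbit.} Since $T_0>T_c$, there is $\alpha_1\in(\alpha,\pi/2)$ with $\kappa\alpha_1/(\ell\nu)\le T_0$. Let $\zeta:=\alpha_1-\alpha$ and $J:=\int_\alpha^{\alpha_1}\sec\psi\,d\psi$. We have $J>\zeta/\nu$, because $\cos\psi<\nu$ on $(\alpha,\alpha_1]$. Hence there is an integer $N\ge1$ with
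\begin{equation}\label{eq:N}
\frac1\nu\Bigl(\zeta+\frac\pi{2N}\Bigr)\le\min\Bigl\{J,\frac{2\alpha_1}\nu\Bigr\}.
\end{equation}
Choose $\psi_0\in(\alpha_1,\pi/2)$ close enough to $\pi/2$ that
\begin{equation}\label{eq:psi0}
\int_{-\psi_0}^{\psi_0}\sec\psi\,d\psi\ge\frac{2\alpha_1}\nu,
\end{equation}
and let $\psi_k:=\psi_0-k(\psi_0-\alpha_1)/N$, so that $\psi_N=\alpha_1$. Starting from $\varrho=1$ and $\psi=\psi_0$, one period consists of the following phases.
\begin{enumerate}
\item For $k=1,\dots,N$: a short attack from $\psi_{k-1}$ to $\psi_k-\zeta$, followed by a rest up to $\psi_k$.
\item A long attack from $\alpha_1$ to $-\alpha_1$.
\item For $k=N,\dots,1$: a rest from $-\psi_k$ to $-\psi_k+\zeta$, followed by a short attack down to $-\psi_{k-1}$.
\item A rest from $-\psi_0$ to $\psi_0$.
\end{enumerate}
The rest with index $k$ in phase 1 multiplies $\varrho^2$ by $\cos(\psi_k-\zeta)/\cos\psi_k$. The rest with the same index in phase 3 multiplies it by the reciprocal, and phase 4 returns it to the value it had at the start of that phase. The orbit is therefore periodic, and it lies in a compact subset of the open first quadrant. There are $4N+2$ switches per period, and the period tends to infinity as $\psi_0\to\pi/2$.

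\emph{Admissibility.} Attacks and rests alternate. Every rest has charge at most $-J$, since $\sec$ is even and increases on $[0,\pi/2)$. By \eqref{eq:N}, every short attack has charge at most $\min\{J,2\alpha_1/\nu\}$. A short attack and an adjacent rest thus form a pair with nonpositive charge. The long attack has charge $2\alpha_1/\nu$, so by \eqref{eq:psi0} a full period has nonpositive charge.

It is enough to bound the charge of intervals that begin at the start of an attack and finish at the end of an attack. If such an interval contains no long attack, it splits into pairs and one short attack. Otherwise, it splits into pairs before the first long attack, whole periods up to the start of the last long attack, that attack itself, and further pairs. In both cases the charge is at most $2\alpha_1/\nu$. In the original units this is $\kappa\alpha_1/(\ell\nu)\le T_0$, as required.

\emph{The cost.} Choose $0<r_1<r_2$ such that $r_1\le u_2\le r_2$ along the orbit. Let
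\begin{equation}\label{eq:cost}
f_u(u):=\frac\ell2u_1^2+\chi(u_2),\qquad
\chi'(s):=\begin{cases}\ell(s-2r_1),&s\le r_1,\\-\ell s,&r_1\le s\le r_2,\\\ell(s-2r_2),&s\ge r_2.\end{cases}
\end{equation}
The function $\chi'$ is continuous with slopes $\pm\ell$, so $f_u$ is $\ell$-smooth. It is negative for $s<2r_2$ and positive for $s>2r_2$, so $u^*=(0,2r_2)$ is the unique minimizer. The ratio $|\chi'(s)|/|s-2r_2|$ equals $\ell$ for $s\ge r_2$, $s\neq 2r_2$. On $(-\infty,r_2]$ it is continuous and positive, and it tends to $\ell$ as $s\to-\infty$. It is therefore bounded below by some $\ell_0\in(0,\ell]$. By \eqref{eq:taylor},
\[
\norm{\nabla f_u(u)}^2\ge\ell_0^2\norm{u-u^*}^2\ge\frac{2\ell_0^2}\ell\bigl(f_u(u)-f_u(u^*)\bigr),
\]
so the cost belongs to $\mc F(\ell)$. Its gradient agrees with that of the saddle on the strip $r_1\le u_2\le r_2$. The periodic orbit is thus a solution for this cost, and it stays away from $u^*$.

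\medskip
(c) Take $f_u(u)=\frac12u^\top\Lambda u$ with $\Lambda:=\operatorname{diag}(\mu,\ell)$, and let
\[
M_r:=\bM\begin{bmatrix}-s_0&-\sqrt{1-s_0^2}\\\sqrt{1-s_0^2}&-s_0\end{bmatrix},\qquad s_0:=\frac{\sqrt{\mu\ell}}{\mu+\ell}.
\]
Then $\norm{M_r}=\bM$. The matrix $-M_r\Lambda$ has trace $\bM\sqrt{\mu\ell}$ and determinant $\bM^2\mu\ell$. Its eigenvalues are not real, so its nonzero trajectories wind around the origin. Hence there are $t_1,t_2>0$ and $d_1,d_2\ne0$ such that the coordinate vectors $\mathbf e_1,\mathbf e_2$ satisfy
\[
e^{-M_r\Lambda t_1}\mathbf e_1=d_1\mathbf e_2,\qquad e^{-M_r\Lambda t_2}\mathbf e_2=d_2\mathbf e_1 .
\]
In each period, apply $M_r$ for a time $t_1$, then $-\bM I$ for a time $L$, then $M_r$ for a time $t_2$, and then rest for a time $(1-\kappa)(L+t_1+t_2)/\kappa$. One period multiplies $\mathbf e_1$ by
\[
d_1d_2\exp\Bigl(\bM\ell L-\frac{\bM\mu}\nu(L+t_1+t_2)\Bigr).
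\]
Since $\ell>\mu/\nu$, this factor exceeds one in absolute value for all large $L$. The attack is admissible whenever $T_0\ge(1-\kappa)(L+t_1+t_2)$. \done

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:exact}:} Note that E-ISS forces $u(t)\to u_w^*$ when $w$ is constant.

(i) Condition \eqref{eq:exact} says that $\nu<1$ and $T_0\le T_c$. If it holds, then $T_0<T^*$ for every $\mu$, by \eqref{eq:TT}, and Theorem~\ref{thm:iss} applies. If it fails, then case (a) or (b) of Proposition~\ref{pro:attacks} applies.

(ii) Both for $\mu<\ell$ and for $\mu=\ell$, the stated condition says that $\nu<1$ and $\nu\le\mu/\ell$. If it holds, then $T^*=\infty$ and Theorem~\ref{thm:iss} applies. If it fails, then case (a) or (c) of Proposition~\ref{pro:attacks} applies; the cost in case (a) belongs to $\mc F(\mu,\ell)$ for every $\mu\le\ell$.

(iii) If $\nu<1$, apply Theorem~\ref{thm:iss} with $T_0=T_c$ and $\varepsilon\le\min\{\varepsilon^*,T_c/T\}$. If $\nu\ge1$, apply Proposition~\ref{pro:attacks}(a) with $T_0=\varepsilon T$, for each $\varepsilon>0$. \done

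\section{Numerical Examples}\label{sec:examples}

The values in this section are rounded evaluations of the formulas above.

\subsection{Attacks of Unit Norm}

The choice $\bM=1$ includes jamming, sign changes and permutations of the gradient. In Table~\ref{tab}, the second row is the value $(1-\kappa)/\kappa$ below which $\ell/\mu$ must lie for \eqref{eq:old} to hold, even with arbitrarily slow switching. The third row gives the largest burst allowance that is tolerated for every condition number.

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
Time ratio $\kappa$&$0.10$&$0.20$&$1/3$&$0.40$&$0.49$\\\hline
Bound on $\ell/\mu$ required by \eqref{eq:old}&$9$&$4$&$2$&$1.5$&$1.04$\\
Critical allowance $\ell T_c$&$1.31$&$1.05$&$0.70$&$0.50$&$0.14$
\end{tabular}
\caption{Conditions \eqref{eq:old} and \eqref{eq:exact} for $\bM=1$.}
\label{tab}
\end{table}

\subsection{A Channel-Swapping Attack}

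Take the cost \eqref{eq:cost} with $\ell=1$, $r_1=1$ and $r_2=100$, and let $f_y=0$ and $\bM=\varepsilon=1$. The attack \eqref{eq:swap} moves $u$ from $(1,100)$ to $(100,1)$ in time $\arctan100-\arctan0.01\approx1.55$. A rest of length $\ln100\approx4.61$ brings it back. The input is thus trapped on a cycle with $\kappa\approx0.25$, well below one half. This agrees with Theorem~\ref{thm:exact}, since $T_0\approx1.16$ exceeds $T_c\approx0.92$.

Now keep the same attack signal and lower the gain, so that $T_0\approx1.16\,\varepsilon$. For $\varepsilon\le0.79$ we have $T_0\le T_c$. Since $\delta=0$ and $\ell_w=0$ in this example, the derivation of \eqref{eq:Udot} gives $\dot U\le-2\varepsilon\gamma\mu U$, and $u$ converges exponentially to the minimizer $(0,200)$.

\section{Conclusions}\label{sec:conclusions}

For plants with at least two inputs, we determined which budgets of norm-bounded multiplicative attacks a low-gain gradient-flow controller tolerates on all $\ell$-smooth PL costs with a unique minimizer. Every time ratio below $1/(1+\bM)$ is tolerated up to the burst allowance $T_c$, and no further. The smaller ratio $\mu/(\mu+\bM\ell)$ is the exact threshold when bursts may be arbitrarily long. Neither result needs a dwell time, and both hold under simultaneous attacks on the inner loop that satisfy Assumption~\ref{as:plant}.

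Two questions remain open. For fixed $\mu$ with $\mu/\ell<\nu<1$, our results show that the critical burst allowance is finite, is at least $T^*$, and tends to $T_c$ as $\mu\to0$, but they do not give its value. Also, the cost \eqref{eq:cost} is not convex, so \eqref{eq:exact} is only shown to be sufficient within the class of convex PL costs.

\appendix
\section*{Appendix}

\noindent\emph{Proof of Lemma~\ref{lem:timer}:} Let $D(t):=\max_{0\le s\le t}\int_s^t(a(r)-\kappa)\,dr$. By \eqref{eq:budget}, $0\le D\le T_0/\varepsilon$. For $t'\ge t$, we claim that
\[
\int_t^{t'}(a(r)-\kappa)\,dr\le D(t')-D(t)\le(1-\kappa)\int_t^{t'}a(r)\,dr .
\]
The left inequality follows by using a maximizer for $D(t)$ as a candidate for $D(t')$. For the right one, split any interval $[s,t']$ at $t$. The part before $t$, which may be empty, contributes at most $D(t)$. On the rest of the interval, $a-\kappa$ is bounded by the nonnegative function $(1-\kappa)a$.

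Hence $D$ is Lipschitz, and $a-\kappa\le\dot D\le(1-\kappa)a$ almost everywhere. The function $\tau:=T_0-\varepsilon D$ has the stated properties. \done

\end{document}
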